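\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eb}{\bar{\epsilon}}
\newcommand{\hs}{\hat{\sigma}}
\def\pace{{\sf PACE}}
\def\gale{{\sf GALE}}
\def\capa{{\sf CAP}}
\def\caps{{\sf CAP-SDP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{The price of stitching in divide and conquer clustering}}
\author{Claude}
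\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithms \pace{} and \gale{} of Mukherjee, Sarkar and Bickel run a base clustering algorithm on $T$ random $m$-node subgraphs of an $n$-node network and stitch the labels together. Their guarantees treat the base algorithm as a black box. We determine how far such guarantees can be improved. With $K$ communities, the best possible bound on the expected global misclustering rate is the expected local rate plus $\sqrt{K/m}+\sqrt{n/(Tm)}$, up to a factor $O(\sqrt{\log K})$ in the added term. The upper bound assumes nothing about the accuracy of the base algorithm, the community sizes or the overlaps between subgraphs, and for fixed $K$ it is attained in polynomial time. The lower bound holds for every stitching rule. High probability guarantees behave differently. The local rate can be matched with high probability as long as it is below one sixth of the total proportion of the two smallest communities, and the constant $1/6$ is sharp. With two communities and a local rate of $1/4$, no rule can beat random guessing by a fixed margin with high probability.
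\end{abstract}

\tableofcontents

\section{Glossary of notation}
The following symbols are used throughout. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{center}
\begin{tabular}{ll}
$n,\ K$ & number of nodes, number of labels ($K\ge2$)\\
$S_1,\dots,S_T$ & independent uniformly random $m$-subsets of $[n]$\\
$N$ & $Tm/n$, the mean number of subgraphs containing a node\\
$\sigma,\ x_\ell,\ \hs$ & the true labeling, the labeling returned on $S_\ell$, the final estimate\\
$d(\tau,\tau')$ & fraction of nodes on which two labelings differ\\
$\delta(\tau,\tau')$ & misclustering rate, $\min_\xi d(\tau,\xi\tau')$ over permutations $\xi$ of $[K]$\\
$\delta_S$ & the misclustering rate computed on $S$ only\\
$\eb,\ \epsilon$ & average local error $\frac1T\sum_\ell\delta_{S_\ell}(x_\ell,\sigma)$, and its expectation\\
$\pi_{\min}$ & smallest community proportion of $\sigma$\\
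$L(\tau)$ & sum of the two smallest of the $K$ class proportions of $\tau$\\
$R(\gamma)$ & minimax excess error over instances with $\epsilon\le\gamma$\\
$P,\ \hat P$ & average over all pairs $(\ell,j)\in[T]\times[n]$, and over those with $j\in S_\ell$
\end{tabular}
\end{center}

\section{Introduction}\label{sec:intro}
Accurate community detection methods are often too expensive to run on a large network. One remedy is to run such a method on many small subgraphs and combine the answers. Each answer names its clusters arbitrarily, so combining them is a statistical problem of its own.

\citet{msb} gave two general solutions. Their algorithm \pace{} averages the local co-membership matrices. On random $m$-subgraphs it essentially preserves the expected error of the base algorithm (their Corollary~4.1). This guarantee concerns a fractional matrix under a pairwise loss, and it needs $T\gg n^2/m^2$. Their algorithm \gale{} aligns the local labelings one after another and averages them. With high probability its misclustering rate is at most $1/\theta$ times the average local rate, plus a negligible term, for any fixed $\theta<1$ (their Theorem~4.2). Here $T$ of order $n\log n/m$ is enough. However, $m$ must be at least of order $\sqrt{n\log n/\pi_{\min}}$, and every subgraph must be clustered with an error rate $O(\pi_{\min}m/n)$. When $m\ll n$, this excludes any base algorithm with a constant error rate.

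Later work has changed the design or used more of the network. \citet{sonnet} make all subgraphs share a set of nodes, on which the labels are matched. \citet{bps} cluster a single subgraph and then assign the other nodes using their edges and a blockmodel assumption. We know of no lower bound for the stitching problem itself.

A second line of work is consensus clustering \citep{strehl}. When all inputs label all nodes, returning a random input preserves the average error; this rule appears, for example, in \citet{acn}. It is also known that complete labelings which are close enough to each other can be aligned consistently. See \citet{jain}, and the boosting argument of \citet{marchis}, which works below an error rate of order $1/K$. In our setting each input labels a tiny fraction of the nodes, and most pairs of inputs may have no node in common.

In this article we ask what the best black box guarantee is, over all ways of stitching. There are three main findings.
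\begin{enumerate}
\item[(i)] In expectation, the hypotheses of the theorem on \gale{} can all be dropped. For fixed $K$ there is a rule whose error exceeds that of the base algorithm by $O(m^{-1/2}+N^{-1/2})$, whatever the base algorithm does. Thus $O(n)$ subgraphs of constant size bring the excess below any given constant.
\item[(ii)] No rule does better. In particular, although only about $e^{-N}$ of the nodes are never sampled, the unavoidable excess decays only like $N^{-1/2}$.
\item[(iii)] With high probability, some accuracy hypothesis is necessary, and we find the exact threshold for the average local error. When the two smallest communities have equal size it is $\pi_{\min}/3$.
\end{enumerate}

Our upper bound is a form of the dense model theorem of \citet{gt}, and we use the duality argument that \citet{gowers} and \citet{rttv} found for that theorem. For dense models of subsets of random sets, see \citet{cg} and \citet{nenadov}. The general theorem, as stated by \citet{rttv}, loses exponentially in the accuracy. To get the right rate we use offset symmetrization \citep{lrs} and Gaussian comparison in the manner of \citet{bm}. The polynomial time version uses Grothendieck's inequality as in \citet{ss} and \citet{gv}.

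Section~\ref{sec:algo} sets up the problem and describes our algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses what they leave open. The proofs are in Section~\ref{sec:proofs}, with auxiliary results in Appendix~\ref{sec:aux}.

\section{A stitching algorithm}\label{sec:algo}
\subsection{The stitching problem}
Fix a true labeling $\sigma\in[K]^n$; empty classes are allowed. Our loss $\delta$ is the quantity called $\delta_c$ by \citet{msb}. It satisfies the triangle inequality.

\begin{defn}
A base algorithm $\cA$ assigns to each $m$-subset $S\subset[n]$ a probability distribution on $[K]^S$. It is run independently on $S_1,\dots,S_T$, giving $x_1,\dots,x_T$. A stitching rule is a possibly randomized map from $(S_\ell,x_\ell)_{\ell\le T}$ to a labeling $\hs\in[K]^n$. For $0<\gamma\le1$, the minimax excess error is
\[
R(\gamma)=\inf_{\text{rules}}\ \sup_{(\sigma,\cA)\,:\,\epsilon\le\gamma}\big\{\E\,\delta(\hs,\sigma)-\epsilon\big\}.
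\]
\end{defn}
The network and any node covariates are absorbed into $\cA$. If they are random, our upper bounds apply conditionally on them. On random $m$-subgraphs, \pace{} and \gale{}, followed by any rounding step, are stitching rules.

\subsection{Why aligning and averaging is not enough}
The following example shows that the averaged estimator behind \gale{} can lose a constant, however the alignment is done. Use labels $\pm1$, split the nodes into halves $H_1,H_2$, and let $m,N\to\infty$. The base algorithm tosses a fair coin. It returns either the all-plus labeling, or the labeling that is $+1$ on $H_1$ and $-1$ on $H_2$. The truth is $+1$ on a randomly chosen half $H_i$ and consists of fair signs on the other half. The mean local error is at most $1/4$.

Multiply each $x_\ell$ by any sign computed from the data. Let $y_j$ be the average of the votes for node $j$ (zero if there are none), and put $b_i=\frac1n\sum_{j\in H_i}y_j$. The error of the fractional labeling $y$ is $\frac12(1-|\langle y,\sigma\rangle|/n)=\frac12(1-|b_i|)+o_P(1)$. Dividing each vote total by $N$ instead of by the number of votes changes $b_1,b_2$ by $o_P(1)$. After this change, each subgraph contributes $\pm1/T$ to one of $b_1+b_2$ and $b_1-b_2$, according to its coin. Its contribution to the other has mean absolute value at most $1/(T\sqrt m)$. Hence $|b_1|+|b_2|=\max|b_1\pm b_2|\le\frac12+o_P(1)$, and the mean error is at least $3/8-o(1)$.

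\subsection{\capa{}: a completion algorithm}
Our approach is to replace each local labeling by a global one, and then to return one of these at random.

View the data as a partly observed $T\times n$ table. The cell $e=(\ell,j)$ is observed if $j\in S_\ell$, and its entry $x_e$ is then the label that $x_\ell$ gives to $j$. Recall that $P$ averages over all cells and $\hat P$ over the observed ones. Let $\cH\subset[K]^{T\times n}$ be the set of tables whose rows are all relabelings of one another. A \emph{soft table} $Y$ has a probability vector $Y_e$ on $[K]$ in each cell. For $h\in\cH$, write $Y(h)$ for the function $e\mapsto Y_e(h_e)$.

\begin{algorithm}[H]
\caption{\capa{}: Complete And Pick. Input $(S_\ell,x_\ell)_{\ell\le T}$ and $0<\eta\le1$.}
\begin{algorithmic}[1]
\State {\bf Completion:} Find a soft table $Y$ that minimizes
\begin{equation}\label{eq:game}
\max_{h\in\cH}\Big\{P\big(1-Y(h)\big)-\big(1+\tfrac{3\eta}{5}\big)\hat P(x\ne h)\Big\}.
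\end{equation}
\State {\bf Picking a row:} Choose $\ell\in[T]$ uniformly at random.
\State {\bf Rounding:} Draw $\hs_j$ from $Y_{(\ell,j)}$, independently for $j\in[n]$.
\end{algorithmic}
\end{algorithm}

In words, the completed table should agree with every candidate clustering, under every alignment, about as well as the data do.

\medskip
\noindent\textbf{A polynomial time version:} Problem \eqref{eq:game} involves exponentially many tables. Let $\cG$ be the compact convex set of arrays $v_{(\ell,j)}(k)=\langle\mathbf a_{\ell k},\mathbf b_j\rangle$, where the $\mathbf a_{\ell k}$ and $\mathbf b_j$ are Euclidean vectors of norm at most one, in any dimension. Write $v(x)$ for $e\mapsto v_e(x_e)$. The algorithm \caps{} replaces \eqref{eq:game} by
\begin{equation}\label{eq:sdp}
\max_{v\in\cG}\big\{\hat P\,v(x)-P\langle Y,v\rangle\big\}.
\end{equation}
This is the maximum of $\langle B(Y),X\rangle$ over positive semidefinite $X$ of order $TK+n$ with diagonal entries at most one, where $B(Y)$ is affine in $Y$ and has zero diagonal. By duality it equals the minimum trace of a diagonal matrix $\Lambda\succeq B(Y)$. Minimizing over $(Y,\Lambda)$ is a single semidefinite program.

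\section{Main results}\label{sec:main}
\subsection{Results on the expected error}
With $C_0=40000$, which we have not tried to optimize, put
\[
\rho_\eta=\frac{C_0}{\eta}\left[\frac{K\log K}{m}+\frac{\log\big(1+Ke^{-\eta^2N/C_0}\big)}{N}\right].
\]

\begin{theorem}[Expected misclustering rate of \capa{}]\label{thm:upper}
Let $1\le m\le n$, $T\ge1$ and $0<\eta\le1$. For every $\sigma$ and every base algorithm, the output of \capa{} satisfies
\[
\E\,\delta(\hs,\sigma)\le(1+\eta)\,\epsilon+\rho_\eta .
\]
\end{theorem}

This has the shape of the bound for \gale{}, with $1+\eta$ in place of $1/\theta$. Where the theorem on \gale{} applies, its remainder is smaller than $\rho_\eta$. But Theorem~\ref{thm:upper} has no condition on $\epsilon$ or $\pi_{\min}$, and $m$ need not grow with $n$.

\begin{theorem}[Expected misclustering rate of \caps{}]\label{thm:sdp}
In the same setting, the output of \caps{} satisfies
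\[
\E\,\delta(\hs,\sigma)\le\epsilon+6\sqrt{K\left(\frac Km+\frac1N\right)}.
\]
\end{theorem}

The proofs of both theorems allow $x_1,\dots,x_T$ to be chosen by an adversary who sees all the subsets. The lower bound needs no such adversary.

\begin{theorem}[Lower bound for all stitching rules]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that $m\le cn$, $N\ge1$ and $K/m\le\gamma\le1$, and that either $K\ge3$ or $\gamma=1$. Then
\[
R(\gamma)\ge c\left(\sqrt{\frac{\gamma K}{m}}+\frac{\gamma}{\sqrt N}\right).
\]
\end{theorem}

The two terms have different causes. The first arises because each subgraph is scored under its own best permutation, which understates the error of the base algorithm. The second is a loss of information. In our example each run of the base algorithm sees a different one-dimensional projection of hidden node features, whose dimension is a large multiple of $N$. The $N$ views of a node are then too few to predict what any one run would have said about it.

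\begin{cor}[The minimax excess error]\label{cor:rate}
If $K\le m\le cn$ and $N\ge1$, then
\[
c\left(\sqrt{\frac Km}+\sqrt{\frac n{Tm}}\right)\le R(1)\le C\sqrt{\log K}\left(\sqrt{\frac Km}+\sqrt{\frac n{Tm}}\right).
\]
If moreover $K\ge3$, $\gamma m\ge K\log K$ and $N\ge C_0\log(K/\gamma)$, then
\[
c\left(\sqrt{\frac{\gamma K}m}+\frac\gamma{\sqrt N}\right)\le R(\gamma)\le C\left(\sqrt{\frac{\gamma K\log K}m}+\gamma\sqrt{\frac{\log(K/\gamma)}N}\right).
\]
\end{cor}

Thus, for fixed $K$, the order of $R(1)$ is exactly $m^{-1/2}+N^{-1/2}$, and \caps{} attains it. The second display shows that a relative loss of order $N^{-1/2}$ persists when the local error is small. The communities in those examples are small too, so there is no conflict with the theorem on \gale{}.

\begin{remark}
For $\gamma=1$, the proof of Theorem~\ref{thm:lower} uses only that the $S_\ell$ have size $m$ and are chosen in advance, independently of the instance. So it also covers deterministic designs and designs with a common overlap.
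\end{remark}

\subsection{Results on high probability bounds}
\capa{} picks a random row, so its error need not concentrate. We now ask when the local error can be matched with high probability, as it is by \gale{}. The answer involves $L(\sigma)$, the least fraction of nodes that a nontrivial permutation of the labels can move. Note that $L(\sigma)\ge2\pi_{\min}$, and that $L(\sigma)=1$ when $K=2$.

\begin{theorem}[The threshold $1/6$]\label{thm:sixth}\leavevmode
\begin{enumerate}
\item[(a)] For each $0<\eta\le1$ there is a rule such that, for all $\sigma$, $\cA$ and $t>0$, the implication
\[
(1+\eta)\eb+t<\frac{L(\sigma)}6\quad\Longrightarrow\quad\delta(\hs,\sigma)\le(1+\eta)\eb+2t
\]
holds with probability at least $1-\rho_\eta/t-e^{-2nt^2}$.
\item[(b)] Let $\kappa>1/6$, and let $L\in(0,2/K]$ be rational, with $L=1$ if $K=2$. There are $t>0$ and an integer $n_0$ with the following property. For every multiple $n$ of $n_0$, all $m$ and $T$, and every rule, there is an instance $(\sigma,\cA)$ with $L(\sigma)=2\pi_{\min}=L$ and $\epsilon\le\kappa L$ such that
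\[
\P\big(\delta(\hs,\sigma)>\epsilon+t\big)\ge t .
\]
\end{enumerate}
\end{theorem}

To compare the two parts, fix $K$, let $m,N\to\infty$, and take $\eta=(1/m+1/N)^{1/2}$ and $t=\sqrt\eta$ in (a). Then $\eb-\epsilon\to0$ in probability. Hence $\delta(\hs,\sigma)\le\epsilon+o_P(1)$ whenever $\epsilon$ stays a fixed distance below $L(\sigma)/6$. The rule knows neither $\epsilon$ nor $L(\sigma)$. By (b), this fails for every larger constant, however many subgraphs are used.

With two communities there is a second threshold, at which all high probability guarantees become trivial.

\begin{theorem}[The threshold $1/4$]\label{thm:quarter}
Let $K=2$.
\begin{enumerate}
\item[(a)] For each $0<\eta\le1$ there is a rule such that, for all $\sigma$, $\cA$ and $t>0$, we have $\delta(\hs,\sigma)\le2(1+\eta)\eb+2t$ with probability at least $1-\rho_\eta/t$.
\item[(b)] Let $n$ be even and $0<t<1/2$. For all $m$ and $T$ and every rule, there is an instance with equal community sizes and $\epsilon\le1/4$ such that
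\[
\P\big(\delta(\hs,\sigma)\ge\tfrac12-t\big)\ge2t-2/n .
\]
\end{enumerate}
\end{theorem}

So a base algorithm with a $25\%$ error rate can be stitched into a global clustering with essentially that expected error. It cannot, in general, be stitched into one whose error is below $49\%$ with probability $0.99$.

\section{Discussion}\label{sec:disc}
We have found the limits of black box guarantees for stitching random subgraphs. In expectation, the accuracy of any base algorithm can be preserved, up to an excess whose order we know for fixed $K$. With high probability, it can be preserved up to a sharp threshold.

Several questions remain. The bounds of Corollary~\ref{cor:rate} differ by logarithmic factors when $K$ grows or $\gamma$ shrinks. Our thresholds are sharp for hypotheses on the \emph{average} local error, and a hypothesis on every local error might allow a larger constant. \caps{} runs in polynomial time, but it solves a semidefinite program of order $TK+n$ and is not meant for large networks. A nearly linear time rule with the same guarantee would be useful.

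Finally, the lower bounds concern rules that see only the local labels, and worst case base algorithms. Under a blockmodel one can do better than the base algorithm by returning to the edges \citep{bps}. Our results say that any such gain must use something beyond the local labels and their error rate.

\section{Proofs}\label{sec:proofs}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Facts (F1)--(F5) are stated in Appendix~\ref{sec:aux}.

\subsection{Results on \capa{}}
Fix $\sigma$ and $0<\alpha\le1/5$, and let $M=Tm$. For $h\in\cH$, let $D(h)$ be the misclustering rate between $\sigma$ and any row of $h$. For a distribution $\nu$ on $\cH$, let $v^\nu_e$ be the law of $h_e$ under $\nu$, and put $f^\nu_e=1-\|v^\nu_e\|_\infty$. Define
\begin{equation}\label{eq:W}
W=\max_\nu\big\{Pf^\nu-(1+\alpha)\hat Pf^\nu-\alpha\,\E_\nu D(h)\big\}.
\end{equation}
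The variable $W$ depends on the subsets but not on the local labelings. It is nonnegative, as we see by taking $\nu$ to be a point mass with $D(h)=0$.

\begin{prop}\label{prop:W}
We have
\[
\E W\le\frac{1536}{\alpha}\left[\frac{K\log K}m+\frac{\log\big(1+Ke^{-\alpha^2N/1536}\big)}N\right].
\]
\end{prop}

\begin{proof}
\textbf{(i) Symmetrization.} Since $W$ is convex in $\hat P$, Lemma~\ref{lem:replace} lets us replace $\hat P$ by the empirical measure $\tilde P$ of independent cells $e_1,\dots,e_M$, with $\E\tilde P=P$. By Jensen's inequality we may then replace $P$ by an independent copy $\tilde P'$. Now
\[
\tilde P'f-(1+\alpha)\tilde Pf=\big(1+\tfrac\alpha2\big)(\tilde P'-\tilde P)f-\tfrac\alpha2(\tilde P'+\tilde P)f .
\]
Exchanging the $i$th cells of the two samples preserves their joint law and the last term. Introduce independent fair signs $s_i$ in this way, and split the maximum into one part for each sample. This gives
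\[
\E W\le\E\max_\nu\Big\{\frac{2+\alpha}M\sum_is_if^\nu_{e_i}-\alpha\tilde Pf^\nu-\alpha\E_\nu D\Big\}.
\]
By Jensen's inequality again, we may replace $s_i$ by $\sqrt{\pi/2}$ times a standard Gaussian. Note that $(2+\alpha)\sqrt{\pi/2}\le4$.

\textbf{(ii) Comparison with a polynomial process.} Let $q(v)=1-\|v\|^2$, and let $g_{ik}$, for $i\le M$ and $0\le k\le K$, be independent standard Gaussians. Condition on the cells. Lemma~\ref{lem:feature} gives the bound on increments needed for (F1), and it also gives $f^\nu_e\ge q(v^\nu_e)/2$. Therefore
\[
\E W\le\E\max_\nu\Big\{\frac1M\sum_iq(v^\nu_{e_i})\Big(16g_{i0}+16\sum_{k=1}^Kg_{ik}v^\nu_{e_i}(k)-\frac\alpha2\Big)-\alpha\E_\nu D\Big\}.
\]
If $h,h',h''$ are independent draws from $\nu$, then $q(v^\nu_e)$ is the probability that $h_e\ne h'_e$. So the expression in braces is the average, over such draws, of
\[
Z(h,h',h'')=\frac1M\sum_i\mathbf 1_{\{h_{e_i}\ne h'_{e_i}\}}\Big(16g_{i0}+16g_{i,h''_{e_i}}-\frac\alpha2\Big)-\frac\alpha3\big(D(h)+D(h')+D(h'')\big).
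\]
Hence $\E W\le\E\max Z$, where the maximum is over the finite set $\cH^3$.

\textbf{(iii) Counting.} Take $\lambda=\alpha M/512$. For independent standard Gaussians $g,g'$ we have $\E\exp\{\frac\alpha{512}(16g+16g'-\frac\alpha2)\}=1$. Thus
\[
\E\max Z\le\frac1\lambda\log\sum_{h,h',h''}\E e^{\lambda Z(h,h',h'')}=\frac3\lambda\log\sum_{h\in\cH}e^{-\lambda\alpha D(h)/3}.
\]
Each $h$ is determined by $T$ permutations and a labeling $\tau$ with $d(\tau,\sigma)=D(h)$. So the last sum is at most
\[
(K!)^T\sum_\tau e^{-\lambda\alpha d(\tau,\sigma)/3}=(K!)^T\big(1+(K-1)e^{-\alpha^2N/1536}\big)^n .
\]
The claim follows.
\end{proof}

\begin{prop}\label{prop:path}
Let $\alpha=\eta/5$, and let $\mu$ be the law of the output of \capa{} given the data. For all subsets and all local labelings,
\[
\E_{y\sim\mu}\,\delta(y,\sigma)\le(1+\eta)\eb+2W .
\]
\end{prop}

\begin{proof}
Write $\mathrm{err}(h)=\hat P(x\ne h)$. Let $h^\star\in\cH$ be the table whose $\ell$th row is a relabeling of $\sigma$ closest to $x_\ell$ on $S_\ell$. Then $\mathrm{err}(h^\star)=\eb$ and $D(h^\star)=0$.

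First let $\nu$ give weight $1/2$ to each of $h$ and $h^\star$. Then $f^\nu=\frac12\mathbf 1_{\{h\ne h^\star\}}$, so \eqref{eq:W} gives
\[
D(h)\le P(h\ne h^\star)\le(1+\alpha)\big(\mathrm{err}(h)+\eb\big)+\alpha D(h)+2W .
\]
As $\alpha\le1/5$, we get $D(h)\le2\,\mathrm{err}(h)+2\eb+3W$ for every $h$.

For a general $\nu$ we have $\hat Pf^\nu\le\hat P(1-v^\nu(x))=\E_\nu\mathrm{err}(h)$. Using \eqref{eq:W} again,
\[
Pf^\nu\le(1+3\alpha)\E_\nu\mathrm{err}(h)+2\alpha\eb+2W .
\]
The minimum of $\E_\nu P(1-Y(h))$ over soft tables $Y$ is $Pf^\nu$. So, by the minimax theorem, the minimum value of \eqref{eq:game} is
\[
\max_\nu\big\{Pf^\nu-(1+3\alpha)\E_\nu\mathrm{err}(h)\big\}\le2\alpha\eb+2W .
\]
Taking $h=h^\star$ in \eqref{eq:game}, the minimizer satisfies $P(1-Y(h^\star))\le(1+5\alpha)\eb+2W$. The left side is the expected distance $d$ between the output and the chosen row of $h^\star$. That row is a relabeling of $\sigma$.
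\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take expectations in Proposition~\ref{prop:path}. By Proposition~\ref{prop:W}, $2\E W\le\rho_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
By the minimax theorem, the minimum value of \eqref{eq:sdp} is
\[
\max_{v\in\cG}\big\{\hat Pv(x)-P\max_kv(k)\big\}\le\max_{v\in\cG}\,(\hat P-P)\max_kv(k)=:W'.
\]
Write $h^\star_{(\ell,j)}=\xi_\ell(\sigma_j)$. The array $v_e(k)=\mathbf 1_{\{h^\star_e=k\}}$ lies in $\cG$: take $\mathbf a_{\ell k}$ and $\mathbf b_j$ to be the standard basis vectors with indices $\xi_\ell^{-1}(k)$ and $\sigma_j$. Inserting it in \eqref{eq:sdp} gives $P(1-Y(h^\star))\le\eb+W'$. It remains to bound $\E W'$.

The function $\max_kv(k)$ is $1$-Lipschitz in the Euclidean norm. So Lemma~\ref{lem:replace}, symmetrization and (F1) give
\[
\E W'\le\frac{\sqrt{2\pi}}M\,\E\max_{v\in\cG}\sum_{i=1}^M\sum_{k=1}^Kg_{ik}v_{e_i}(k).
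\]
By (F2), this maximum is at most $1.8$ times the maximum over the arrays in which all $\mathbf a_{\ell k},\mathbf b_j$ are signs. There are $2^{TK+n}$ choices of signs, and each gives a centered Gaussian of variance $MK$. Hence
\[
\E W'\le\frac{1.8\sqrt{2\pi}}{M}\sqrt{2MK(TK+n)\log2}\le6\sqrt{K\Big(\frac Km+\frac1N\Big)}.\qedhere
\]
\end{proof}

\subsection{The lower bound}
Assume the hypotheses of Theorem~\ref{thm:lower}. Fix a set $U$ of $u=\lfloor\gamma n\rfloor$ nodes and put $\beta=u/n$, so that $\gamma/2\le\beta\le\gamma$. In both constructions below, the nodes outside $U$, if there are any, carry one reserved label in the truth and in every local labeling. Every instance therefore has $\epsilon\le\beta\le\gamma$. We draw the instance at random and bound the average excess of an arbitrary rule.

\begin{prop}\label{prop:lowm}
If $m\le n/16$, then $R(\gamma)\ge c\sqrt{\gamma K/m}$.
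\end{prop}

\begin{proof}
Let $K'=\max\{1,\lfloor(K-1)/2\rfloor\}$, so that $K/4\le K'\le K/2$. Give each $j\in U$ an independent uniform triple $(G_j,A_j,B_j)\in[K']\times\{\pm1\}^2$. On $U$, define two labelings by $\sigma^1_j=(G_j,A_j)$ and $\sigma^2_j=(G_j,B_j)$. The base algorithm always returns the restriction of $\sigma^1$. The truth is $\sigma^1$ or $\sigma^2$ with equal probability.

The data do not depend on which of the two is true. By the triangle inequality, the average excess is at least $\frac12\E[\delta(\sigma^1,\sigma^2)-\delta_{S_1}(\sigma^1,\sigma^2)]$. For $S\subset[n]$, let $V_k(S)$ be the sum of $A_jB_j$ over $j\in S\cap U$ with $G_j=k$. The confusion matrix of $\sigma^1$ and $\sigma^2$ on $S$ is block diagonal, so
\[
|S|\,\delta_S(\sigma^1,\sigma^2)=\frac12\Big(|S\cap U|-\sum_{k\le K'}|V_k(S)|\Big).
\]
The average excess is therefore at least
\[
\frac{K'}4\left(\frac{\E|V_1(S_1)|}m-\frac{\E|V_1([n])|}n\right).
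\]
We have $\E|V_1([n])|\le\sqrt{u/K'}$. The number $Q$ of terms in $V=V_1(S_1)$ has mean $s=\beta m/K'\ge1$, and $\E Q(Q-1)\le s^2$. Thus $\E V^2=s$ and $\E V^4\le s+3s^2\le4s^2$. H\"older's inequality gives $\E|V|\ge(\E V^2)^{3/2}(\E V^4)^{-1/2}\ge\sqrt s/2$. So the average excess is at least $\frac14\sqrt{\beta K'/m}\,(\frac12-\sqrt{m/n})$.
\end{proof}

The second construction uses the labels $\pm1$ on $U$, and a dimension $p$ to be chosen later.
\begin{itemize}
\item Draw independent features $z_j\sim\mathcal N(0,I_p)$ for $j\in U$, and a direction $w_0\sim\mathcal N(0,I_p/p)$. Given these, the true labels $\sigma_j$ are independent signs with means $\sin\langle w_0,z_j\rangle$.
\item On $S_\ell$, the base algorithm draws a fresh direction $w_\ell\sim\mathcal N(0,I_p/p)$. For $j\in S_\ell\cap U$ it forms $y_{\ell j}$, equal to $\langle w_\ell,z_j\rangle$ plus independent standard Gaussian noise. It returns independent signs with means $\sin y_{\ell j}$.
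\end{itemize}

\begin{lemma}\label{lem:local}
The average of $\epsilon$ over these instances is at most $\beta/2-\beta/(30\sqrt p)$.
\end{lemma}

\begin{proof}
We have $2m\,\delta_{S_\ell}(x_\ell,\sigma)\le|S_\ell\cap U|-|\sum_{j\in S_\ell\cap U}x_{\ell j}\sigma_j|$. Given $S_\ell$, $w_0$ and $w_\ell$, each product $x_{\ell j}\sigma_j$ has mean
\[
b=e^{-(1+\|w_0\|^2+\|w_\ell\|^2)/2}\sinh\langle w_0,w_\ell\rangle .
\]
By Jensen's inequality it suffices to show that $\E|b|\ge1/(15\sqrt p)$. Use $|\sinh t|\ge|t|$ and absorb the exponential factor into the Gaussian densities. With $g,g'$ independent standard Gaussian vectors in $\R^p$, this gives
\[
\E|b|\ge e^{-1/2}\Big(\frac p{p+1}\Big)^p\,\frac{\E|\langle g,g'\rangle|}{p+1}\ge e^{-3/2}\,\frac{2\sqrt p}{\pi(p+1)}\ge\frac1{15\sqrt p}.\qedhere
\]
\end{proof}

Let $\cF_0$ be generated by the subsets and $w_1,\dots,w_T$. Let $\cF$ be generated by $\cF_0$, all the $y_{\ell j}$, and the independent randomness used to draw the signs $x_{\ell j}$ and to run the rule. Then $\hs$ is $\cF$-measurable, and $w_0$ is independent of $\cF$ and the features jointly. Write $\sigma(A)=\sum_{j\in A}\sigma_j$.

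\begin{lemma}\label{lem:global}
For every $\cF$-measurable set $A\subset U$,
\[
\E|\sigma(A)|\le\frac{4u}{\sqrt p}\,\Gamma,\qquad\text{where }\ \Gamma=\sqrt{\frac Np}+\sqrt{\frac mn}+\Big(\frac Nu\Big)^{1/4}+\sqrt{\frac pu}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_j=\sum_{\ell:\,j\in S_\ell}w_\ell w_\ell^\top$ and $\hat z_j=\E[z_j\mid\cF]$. We use the usual formulas for a Gaussian linear model. Given $\cF$, the $z_j$ are independent with laws $\mathcal N(\hat z_j,(I+\Sigma_j)^{-1})$. Given $\cF_0$, the $\hat z_j$ are independent centered Gaussians with covariances $I-(I+\Sigma_j)^{-1}\preceq\Sigma_j$.

\textbf{(i) Averaging over $w_0$.} Put $F(w)=\sum_{j\in A}\E[\sin\langle w,z_j\rangle\mid\cF]$. Given $\cF$ and $w_0$, the sum $\sigma(A)$ has mean $F(w_0)$ and variance at most $u$. Since $F$ is odd, (F3) gives
\begin{equation}\label{eq:pisier}
\E|\sigma(A)|\le\sqrt u+\sqrt{\frac\pi{2p}}\ \E\|\nabla F(w_0)\| .
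\end{equation}
For fixed $w$, let $\zeta_j=\E[z_j\cos\langle w,z_j\rangle\mid\cF]$. Then $\|\nabla F(w)\|\le\sup_{\|a\|=1}\sum_{j\in U}|\langle a,\zeta_j\rangle|$, a bound which does not involve $A$. Given $\cF_0$, the $\zeta_j$ are independent, and $\|\zeta_j\|^2$ has mean at most $p$. By (F5) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:grad}
\E\big[\|\nabla F(w)\|\mid\cF_0\big]\le2\sqrt{up}+\sqrt u\,\sup_{\|a\|=1}\Big(\sum_{j\in U}\E[\langle a,\zeta_j\rangle^2\mid\cF_0]\Big)^{1/2}.
\end{equation}

\textbf{(ii) The information in one direction.} Fix a unit vector $a$ and put $\phi(z)=\langle a,z\rangle\cos\langle w,z\rangle$. This function is odd, so $\langle a,\zeta_j\rangle$ has mean zero given $\cF_0$. Also, $\langle a,\zeta_j\rangle$ is the convolution of $\phi$ with $\mathcal N(0,(I+\Sigma_j)^{-1})$, evaluated at $\hat z_j$. Apply the variance bound in (F3) to this function of $\hat z_j$, and then Jensen's inequality to the convolution. We get
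\[
\E[\langle a,\zeta_j\rangle^2\mid\cF_0]\le\E_g\big[\nabla\phi(g)^\top\Sigma_j\nabla\phi(g)\big],\qquad g\sim\mathcal N(0,I_p).
\]
Now $\E\|\nabla\phi(g)\|^2\le2(1+\|w\|^2)$. So the sum in \eqref{eq:grad} is at most $2(1+\|w\|^2)\|\Sigma\|$, where
\[
\Sigma=\sum_{j\in U}\Sigma_j=\sum_\ell m_\ell w_\ell w_\ell^\top,\qquad m_\ell=|S_\ell\cap U| .
\]
Since $\E\|w_0\|^2=1$, it follows that $\E\|\nabla F(w_0)\|\le2\sqrt{up}+2\sqrt u\,\E\|\Sigma\|^{1/2}$.

\textbf{(iii) The norm of $\Sigma$.} Each $m_\ell$ has mean $\beta m$ and variance at most $\beta m$, and $T\beta m=Nu$. Hence $\E\sum_\ell m_\ell=Nu$ and $\E\max_\ell m_\ell\le\beta m+\sqrt{Nu}$. By (F4),
\[
\E\|\Sigma\|^{1/2}\le\sqrt{Nu/p}+\sqrt{um/n}+(Nu)^{1/4}.
\]
Thus $\E\|\nabla F(w_0)\|\le2u\Gamma$. Insert this in \eqref{eq:pisier}, and use $\sqrt u\le u\Gamma/\sqrt p$ and $1+\sqrt{2\pi}\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
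In the second construction, let $A_1,\dots,A_4$ be the four largest classes of $\hs$ within $U$, padded with empty sets if necessary. Under any permutation, the correctly labeled nodes of $U$ are the positive nodes of one class and the negative nodes of another. If one of these two classes is $A_i$, it contributes at most $\frac12(|A_i|+|\sigma(A_i)|)$. If it is not among the four, it contributes at most half the total size of any two of the $A_i$. The two classes can be charged to disjoint sets of indices $i$. Therefore
\[
n\,\delta(\hs,\sigma)\ge\frac u2-\frac12\sum_{i=1}^4|\sigma(A_i)| .
\]
By Lemmas~\ref{lem:local} and~\ref{lem:global},
\[
R(\gamma)\ge\frac\beta{\sqrt p}\Big(\frac1{30}-8\Gamma\Big).
\]
Let $c_1=1/2000$ and $p=\lceil N/c_1^2\rceil\le2N/c_1^2$, and assume $m\le c_1^2n$. If $N\le c_1^4u/2$, then $\Gamma\le4c_1$, and so $R(\gamma)\ge\beta/(60\sqrt p)\ge c\gamma/\sqrt N$. Together with Proposition~\ref{prop:lowm}, this proves the theorem. If $N>c_1^4u/2$, then $\gamma/\sqrt N\le C\sqrt{\gamma/n}\le C\sqrt{\gamma K/m}$, and Proposition~\ref{prop:lowm} alone suffices.
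\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The lower bounds are Theorem~\ref{thm:lower}. For the first upper bound, apply Theorem~\ref{thm:upper} with $\eta^2=(K/m+1/N)\log K$; if this exceeds one, use $R(1)\le1$. For the second, take
\[
\eta^2=\max\left\{\frac{K\log K}{\gamma m},\ \frac{C_0\log(K/\gamma)}N\right\}\le1 .
\]
Then $Ke^{-\eta^2N/C_0}\le\gamma$, and $\eta\gamma+\rho_\eta$ is at most the stated bound.
\end{proof}

\subsection{Results on high probability bounds}
Call a pair of labelings \emph{aligned} if $d=\delta$ for that pair. A permutation $\xi\ne\mathrm{id}$ moves at least two labels, so
\begin{equation}\label{eq:move}
d(\tau,\xi\tau)\ge L(\tau)\quad\text{for every labeling }\tau .
\end{equation}

\begin{lemma}\label{lem:triangle}
Suppose that $(\tau_1,\tau_2)$ and $(\tau_1,\tau_3)$ are aligned, and that the perimeter $\delta(\tau_1,\tau_2)+\delta(\tau_2,\tau_3)+\delta(\tau_3,\tau_1)$ is less than $\max_iL(\tau_i)$. Then $(\tau_2,\tau_3)$ is aligned.
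\end{lemma}

\begin{proof}
Choose $\xi$ with $d(\tau_2,\xi\tau_3)=\delta(\tau_2,\tau_3)$. In the sequence $\tau_3,\tau_1,\tau_2,\xi\tau_3,\xi\tau_1,\xi\tau_2$, the $d$-lengths of any three consecutive steps add up to the perimeter. So $d(\tau_i,\xi\tau_i)$ is at most the perimeter for each $i$. By \eqref{eq:move}, $\xi$ is the identity.
\end{proof}

The next result turns a bound in expectation into one that concentrates.

\begin{prop}\label{prop:center}
Let $\mu$ be a distribution on $[K]^n$, and put $r(\tau)=\E_{y\sim\mu}\delta(y,\tau)$. There is a product distribution $\mu'$ on $[K]^n$ such that every $\tau$ with $r(\tau)<L(\tau)/6$ has a relabeling $\tilde\tau$ with $\E_{y\sim\mu'}d(y,\tilde\tau)\le r(\tau)$.
\end{prop}

\begin{proof}
We may assume that some $\tau_0$ satisfies $r(\tau_0)<L(\tau_0)/6$. Let $\mathcal T$ be the set of labelings $\tau$ that satisfy $r(\tau)<L(\tau)/6$ and are aligned with $\tau_0$. As $r$ and $L$ are invariant under relabeling, it suffices to treat $\tau\in\mathcal T$, with $\tilde\tau=\tau$.

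For $\tau,\tau'\in\mathcal T$ we have $\delta(\tau,\tau')\le r(\tau)+r(\tau')$. So the perimeter of $(\tau_0,\tau,\tau')$ is less than $\frac13(L(\tau_0)+L(\tau)+L(\tau'))$. By Lemma~\ref{lem:triangle}, every pair in $\mathcal T$ is aligned.

Let $\nu$ be any distribution on $\mathcal T$. Averaging over $\mu$ shows that some $y$ has $\E_\nu\delta(y,\tau)\le\E_\nu r(\tau)$. Hence some $\tau_1\in\mathcal T$ has $\delta(y,\tau_1)\le r(\tau_1)$. Relabel $y$ so that it is aligned with $\tau_1$. For any $\tau\in\mathcal T$, the perimeter of $(\tau_1,y,\tau)$ is at most
\[
2\delta(y,\tau_1)+2\delta(\tau_1,\tau)\le4r(\tau_1)+2r(\tau)<\max\{L(\tau_1),L(\tau)\}.
\]
So $y$ is aligned with every member of $\mathcal T$, and $\E_\nu[d(y,\tau)-r(\tau)]\le0$.

By the minimax theorem, there is a distribution of $y$ under which $\E d(y,\tau)\le r(\tau)$ for all $\tau\in\mathcal T$. These expectations depend only on its marginals. Take $\mu'$ to be the product of the marginals.
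\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sixth}(a) and Theorem~\ref{thm:quarter}(a)]
Let $\mu$ be the law of the output of \capa{} given the data, and define $r$ as above. By Propositions~\ref{prop:W} and~\ref{prop:path} and Markov's inequality, $r(\sigma)\le(1+\eta)\eb+t$ with probability at least $1-\rho_\eta/t$.

For Theorem~\ref{thm:sixth}(a), draw $\hs$ from the product distribution $\mu'$. If $r(\sigma)<L(\sigma)/6$, Hoeffding's inequality gives $\delta(\hs,\sigma)\le r(\sigma)+t$ with conditional probability at least $1-e^{-2nt^2}$. For Theorem~\ref{thm:quarter}(a), let $\hs$ minimize $r$. Then $\delta(\hs,\sigma)\le r(\hs)+r(\sigma)\le2r(\sigma)$.
\end{proof}

In the two remaining examples, the base algorithm draws a global labeling $y$ from a fixed distribution $\mu$ and returns its restriction. The law of the data then does not depend on the truth. Also $\epsilon\le r(\sigma)=\E_{y\sim\mu}\delta(y,\sigma)$, because the best global permutation may be used on each subset.

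\begin{proof}[Proof of Theorem~\ref{thm:sixth}(b)]
Choose a rational $0<s<1/20$ with $1/6+s\le\kappa$. Put $a=1/3+s$ and $b=1/6$. Choose an even $J$ so large that $\theta=J/(2J-2)$ satisfies $a\theta\le1/6+s$. Let $n_0$ be such that all set sizes below are integers.

We first define labelings $\sigma^0,\dots,\sigma^{J-1},y^+,y^-$, with values $\pm1$, on a block of $Ln/2$ nodes. Take disjoint parts $A$ and $B$ of the block, of proportions $a$ and $b$. Divide $A$ equally into pieces $A_I$, indexed by the subsets $I$ of $\{1,\dots,J-1\}$ of size $J/2$. Each labeling equals $-1$ exactly on the following set:
\[
\sigma^0:\ B,\qquad\sigma^i\ (i\ge1):\ \bigcup_{I\ni i}A_I,\qquad y^+:\ \emptyset,\qquad y^-:\ A .
\]
Add a second copy of the block, on which all these labelings have their signs reversed. Split the remaining nodes equally among the other $K-2$ labels, in the same way for every labeling. Since $L\le2/K$, each $\sigma^i$ has two smallest classes of proportion $L/2$. For $i\ge1$,
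\[
d(y^+,\sigma^0)=Lb,\quad d(y^-,\sigma^0)=L(a+b),\quad d(y^+,\sigma^i)=La\theta,\quad d(y^-,\sigma^i)=La(1-\theta).
\]
At a node of $A$ the $J$ truths split evenly, and at a node of $B$ one of them differs from the rest. So every labeling $y\in[K]^n$ satisfies
\begin{equation}\label{eq:median}
\frac1J\sum_id(y,\sigma^i)\ge\Phi:=L\Big(\frac a2+\frac bJ\Big),
\end{equation}
with equality for $y^+$ and $y^-$.

Let $\mu$ give mass $s$ to $y^-$ and $1-s$ to $y^+$. The point of the construction is that $a+b=1/2+s$. Exchanging the two signs therefore gives
\[
\delta(y^-,\sigma^0)\le L(1/2-s)=d(y^-,\sigma^0)-2Ls .
\]
With $t=Ls^2/J$, it follows that
\begin{equation}\label{eq:gain}
\max_ir(\sigma^i)\le L\Big(\frac16+s\Big)\le\kappa L,\qquad\frac1J\sum_ir(\sigma^i)\le\Phi-2t .
\end{equation}

We claim that no $y$ satisfies $\delta(y,\sigma^i)\le r(\sigma^i)+t$ for all $i$. Suppose one does, and choose $\xi_i$ with $d(y,\xi_i\sigma^i)=\delta(y,\sigma^i)$. These distances are at most $L/4$, and $d(\sigma^i,\sigma^0)\le L(a\theta+b)<L/2$. Hence $d(\xi_0\sigma^0,\xi_i\sigma^0)<L$, and \eqref{eq:move} forces $\xi_i=\xi_0$ for all $i$. Applying \eqref{eq:median} to $\xi_0^{-1}y$, and then \eqref{eq:gain}, gives $\Phi\le\Phi-t$. This proves the claim.

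The law of $\hs$ is the same for all $J$ truths. So, for some $i$, the event $\delta(\hs,\sigma^i)>r(\sigma^i)+t$ has probability at least $1/J\ge t$. Take $\sigma=\sigma^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}(b)]
We use the one-dimensional Borsuk--Ulam argument. Place the nodes on the cycle $\mathbb Z/n\mathbb Z$. Let $\sigma^i$ be $+1$ on $\{i+1,\dots,i+n/2\}$ and $-1$ elsewhere, and let $\mu$ be uniform on these $n$ labelings. For $0\le k<n/2$ we have $\delta(\sigma^i,\sigma^{i+k})=\min\{2k/n,1-2k/n\}$, and this distance has period $n/2$ in $k$. Averaging gives $r(\sigma^i)\le1/4$.

For any $y\in\{\pm1\}^n$, put $\varphi(i)=\langle y,\sigma^i\rangle/n$ and interpolate linearly. Then $\varphi$ is $(4/n)$-Lipschitz and $\varphi(i+n/2)=-\varphi(i)$. So $\varphi$ has two antipodal zeros, and $|\varphi|\le2t$ on two disjoint arcs of length $tn$. These arcs contain at least $2tn-2$ integers $i$, and for each of them
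\[
\delta(y,\sigma^i)=\tfrac12\big(1-|\varphi(i)|\big)\ge\tfrac12-t .
\]
Apply this to $y=\hs$, whose law does not depend on the truth, and average over $i$.
\end{proof}

\appendix
\section{Some auxiliary results}\label{sec:aux}
We use the following known inequalities.
\begin{enumerate}
\item[(F1)] \emph{Sudakov--Fernique inequality with equal means} (\citealp{vitale}; \citealp[Theorem~1.2]{chatterjee}). Let $X,X'$ be Gaussian vectors with $\E X_i=\E X'_i$ and $\E(X_i-X_j)^2\le\E(X'_i-X'_j)^2$ for all $i,j$. Then $\E\max_iX_i\le\E\max_iX'_i$. By approximation, the same holds for continuous processes on a compact index set.
\item[(F2)] \emph{Grothendieck's inequality} \citep{krivine}. For a real matrix $B$ and vectors $\mathbf a_i,\mathbf b_j$ of norm at most one, $\sum B_{ij}\langle\mathbf a_i,\mathbf b_j\rangle\le1.8\max_{s_i,t_j\in\{\pm1\}}\sum B_{ij}s_it_j$.
\item[(F3)] \emph{Gaussian Poincar\'e inequalities.} Let $F$ be smooth, with a gradient of polynomial growth. If $X\sim\mathcal N(0,Q)$, then $\operatorname{Var}F(X)\le\E[\nabla F(X)^\top Q\nabla F(X)]$. If $Q=I$, then $\E|F(X)-\E F(X)|\le\sqrt{\pi/2}\,\E\|\nabla F(X)\|$ \citep{pisier}.
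\item[(F4)] \emph{Chevet--Gordon inequality} \citep{gordon}. For a $T\times p$ standard Gaussian matrix $G$ and $b\in\R^T$, we have $\E\|\mathrm{diag}(b)G\|\le\|b\|+\sqrt p\,\|b\|_\infty$.
\item[(F5)] \emph{Symmetrization and contraction} \citep[Chapters~4 and~6]{lt}. For independent square integrable random vectors $\zeta_j$ and independent fair signs $s_j$,
\[
\E\sup_{\|a\|=1}\sum_j\big(|\langle a,\zeta_j\rangle|-\E|\langle a,\zeta_j\rangle|\big)\le2\,\E\Big\|\sum_js_j\zeta_j\Big\|\le2\Big(\sum_j\E\|\zeta_j\|^2\Big)^{1/2}.
\]
\end{enumerate}

The next lemma is the comparison of \citet{hoeffding} between sampling with and without replacement.

\begin{lemma}\label{lem:replace}
Draw $m$ independent uniform cells from each of the $T$ rows, and let $\tilde P$ be the empirical measure of these $Tm$ cells. For every convex function $\Phi$ of a measure on the cells, $\E\Phi(\hat P)\le\E\Phi(\tilde P)$.
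\end{lemma}

\begin{proof}
In each row, enlarge the set of sampled nodes to size $m$ by adding uniformly random new nodes. The resulting sets are distributed as $S_1,\dots,S_T$. By symmetry, $\E[\tilde P\mid S_1,\dots,S_T]=\hat P$. Apply Jensen's inequality.
\end{proof}

The last lemma says that the largest coordinate of a probability vector is a Lipschitz function of cubic polynomials that vanish at the point masses.

\begin{lemma}\label{lem:feature}
For a probability vector $v\in\R^K$, put $q(v)=1-\|v\|^2$ and $\Psi(v)=q(v)\,(1,v)\in\R^{K+1}$. Then $1-\|v\|_\infty\ge q(v)/2$. For any two probability vectors,
\[
\big|\|v\|_\infty-\|v'\|_\infty\big|\le4\,\|\Psi(v)-\Psi(v')\| .
\]
\end{lemma}

\begin{proof}
Write $t=\|v\|_\infty$, $q=q(v)$ and $r=(\|v\|^2-t^2)^{1/2}$. The first claim follows from $q\le1-t^2\le2(1-t)$. Since $\|v\|^2\le t$, we also have $r\le1-t\le q$.

Define $t',q',r'$ from $v'$, and assume without loss of generality that $q\ge q'$. Put $b=\|v-v'\|$ and $\Delta=\|\Psi(v)-\Psi(v')\|$. Then
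\[
qb\le\|qv-q'v'\|+|q-q'|\le\sqrt2\,\Delta .
\]
Clearly $|t-t'|\le b$. Also $|r-r'|\le b$, because $r$ is the distance from $v$ to the union of the coordinate axes. From $t^2+r^2=1-q$ and $r,r'\le q$ we get $(t+t')|t-t'|\le|q-q'|+2qb$. Finally, $t+t'+2q\ge2$, so
\[
2|t-t'|\le(t+t')|t-t'|+2qb\le|q-q'|+4qb\le(1+4\sqrt2)\Delta\le8\Delta .\qedhere
\]
\end{proof}

\end{document}
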